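\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}
\title{\LARGE\bf Age of Information in Two-User Broadcast Erasure Networks: Three Actions Match Every Scalar Linear Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study Age of Information (AoI) on the two-user memoryless broadcast packet erasure channel with feedback, where each user has a fresh one-packet update in every slot. For all erasure statistics and all positive weights, the minimum expected weighted sum AoI over scalar linear codes is attained by a stationary policy with three actions: send the fresh update of user $1$, send that of user $2$, or send the XOR of the two latest overheard updates. The minimum is therefore given by an explicit Markov decision process in four ages. For symmetric channels with equal weights, and for an explicit region of asymmetric parameters, the same policy is optimal among all codes in the limit of long packets. This includes nonlinear codes and codes that split updates. In the symmetric case with equal weights and long packets, it follows that coding can improve on uncoded round robin by at most one twelfth.

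\begin{IEEEkeywords}
Age of Information, Network Coding, Feedback, Converse, Markov Decision Process, Broadcast Packet Erasure Channels
\end{IEEEkeywords}

\section{Introduction}

A monitor of a remote process needs recent data, and high throughput alone does not provide it. Age of Information (AoI), the time since the newest update held by the monitor was generated, measures this need directly \cite{KYG}. For several users sharing an unreliable downlink, \cite{Kadota} shows that serving the oldest user is the best uncoded schedule in symmetric networks, and gives approximation guarantees in general. On a point-to-point erasure channel where an update fits in one packet, coding does not reduce age \cite{Najm}.

On a broadcast packet erasure channel (BPEC) with feedback, the encoder can XOR two packets that each reached only the wrong user. With long queues, this achieves the two-user capacity region \cite{GT}. Chen and Saeedi Bidokhti \cite{CS} showed that the same operation can lower the expected weighted sum AoI (EWSAoI). They worked within a class of three actions, namely two uncoded transmissions and the XOR, and analyzed randomized and Max-Weight policies. They also derived a lower bound for general codes from the capacity region. That bound lies well below the age of their policies, leaving open how much better codes could gain.

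Later work treats more users and rate constraints \cite{CLWS}, and updates of many symbols \cite{FY}. To our knowledge, no matching converse is known for the model of \cite{CS}. The closest exact result is due to Feng, Gong and Zhang \cite{FGZ}. They reduce linear precoding on a noiseless MIMO broadcast channel to the scheduling of raw symbols, by showing that the two meet the same delivery deadlines.

In this work, we ask whether anything is lost by the restriction to three actions. A comparison of deadlines cannot settle this. Suppose the encoder sends the sum of two fresh updates. Whoever hears it, a single further packet is useful to both users, and no three-action policy reaches such a position after one slot. This \emph{premixing} operation strictly increases throughput on some time-varying channels \cite{KW}, and it is also used on channels with memory \cite{HS}. A general code can furthermore divide a packet between the users, combine updates from many slots, or act nonlinearly.

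We prove two results, both for two users, memoryless erasures and a fresh one-packet update per user in every slot. First, three actions are exactly optimal among scalar linear codes, for every channel and all positive weights (Theorem~\ref{thm:linear}). Second, they are optimal among \emph{all} codes as the packet length grows, provided that the channel is symmetric and the weights are equal, or that the parameters satisfy an explicit inequality (Theorem~\ref{thm:all}). The erasures of the two users may be dependent in both results. For symmetric channels with equal weights, we deduce that the optimal age is at least $11/12$ of the age of uncoded round robin (Corollary~\ref{cor:sym}).

The proofs have two steps. We first show that a code is dominated by a policy that has a few additional, idealized actions. We then show that the additional actions are never worth their cost in expectation. The second step rests on concavity of the value function and does not require solving for it.

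Section~\ref{sec:model} gives the model and Section~\ref{sec:lower} the reduction to finitely many actions. Section~\ref{sec:linear} treats linear codes and Section~\ref{sec:general} general codes. Section~\ref{sec:disc} describes what remains open.

\section{System Model}\label{sec:model}

At the start of slot $k=1,2,\ldots$, an update $W_i(k)$ is generated for each user $i\in\{1,2\}$. The updates are independent and uniform on a finite alphabet $\cX$. The encoder sends a packet $X(k)\in\cX$, which user $i$ receives if $Z_i(k)=1$ and loses if $Z_i(k)=0$. The pairs $Z(k)=(Z_1(k),Z_2(k))$ are iid, independent of the updates, and fed back after each slot. As in \cite{CS}, let $\epsilon_i=\Pr(Z_i=0)<1$ and $\epsilon_{12}=\Pr(Z_1=Z_2=0)$. We write
\begin{align*}
p_i&=1-\epsilon_i,\qquad q=1-\epsilon_{12},\\
r_i&=\Pr(\text{only user $i$ receives}).
\end{align*}
Thus $r_i\le p_i$ and $p_1+r_2=p_2+r_1=q$. A packet is \emph{heard} if at least one user receives it.

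\subsection{Codes}

Let $\Omega$ be common randomness, independent of the updates and erasures. In slot $k$, all terminals may use $\Omega$ and the erasure history $Z^{k-1}$.

\begin{definition}
In a \emph{scalar linear code}, $\cX$ is a vector space over a finite field, and $X(k)$ is a linear combination of the updates generated so far. Its scalar coefficients are functions of $(Z^{k-1},\Omega)$. An update is delivered once it is determined by the packets that its user has received.
\end{definition}

\begin{definition}
In a \emph{general code}, $X(k)$ is any function of $(Z^{k-1},\Omega)$ and the updates generated so far. On receiving $X(k)$, user $i$ forms one estimate of each $W_i(j)$, $j\le k$, from $(Z^{k-1},\Omega)$ and all its received packets. An update is delivered once it has been estimated correctly.
\end{definition}

Neither class limits memory, and wrong estimates carry no penalty.

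\subsection{The Expected Weighted Sum AoI}

Let $u_i(k)$ be the latest generation time of an update delivered to user $i$ by the end of slot $k$, or $0$ if there is none. The age at the start of slot $k$ is $h_i(k)=k-u_i(k-1)$. Fix weights $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$. With the normalization of \cite{CS}, the EWSAoI of a code $\pi$ is
\begin{align*}
J^\pi=\limsup_{T\to\infty}\frac1{2T}\sum_{k=1}^T\sum_{i=1}^2\alpha_i\E[h_i(k)].
\end{align*}

The \emph{offered age} $g_i(k)$ is the value that $k-u_i(k)$ would take if user $i$ received $X(k)$. We call $c(k)=\alpha_1g_1(k)+\alpha_2g_2(k)$ the \emph{cost} of slot $k$, and set
\begin{align*}
\lambda^\pi=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\E[c(k)].
\end{align*}

\begin{lemma}\label{lem:offered}
Every code satisfies
\begin{align*}
J^\pi=\frac12\Big(\frac{\alpha_1}{p_1}+\frac{\alpha_2}{p_2}+\lambda^\pi\Big).
\end{align*}
\end{lemma}
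\begin{proof}
We have $h_i(k+1)=1+h_i(k)+Z_i(k)(g_i(k)-h_i(k))$, and $Z_i(k)$ is independent of $(g_i(k),h_i(k))$. Taking expectations and summing,
\begin{align*}
\sum_{k=1}^T\E[h_i(k)]=\sum_{k=1}^T\E[g_i(k)]+\frac{T+1-\E[h_i(T+1)]}{p_i}.
\end{align*}
This gives the claim with ``$\le$'', which settles the case $J^\pi=\infty$. Age rises by at most one per slot, so $\sum_{k\le T}h_i(k)\ge(h_i(T+1)-1)^2/2$. If $J^\pi<\infty$, it follows that $\E[h_i(T+1)]=O(\sqrt T)$, and equality holds.
\end{proof}

For example, uncoded round robin sends fresh updates to one user until one is received, and then switches users. While user $2$ is served, for a geometric time $\tau$, user $1$ is offered the ages $1,\ldots,\tau$. Their sum has mean $1/p_2^2$. By the renewal-reward theorem, the average cost of round robin is
\begin{align}\label{eq:rr}
\bar\lambda=\frac{\alpha_1/p_2^2+\alpha_2/p_1^2}{1/p_1+1/p_2}.
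\end{align}

\subsection{Three-Action Policies}

In the policies of \cite{CS}, the encoder keeps a buffer of size one for each user. Action $i\in\{1,2\}$ sends $W_i(k)$. If only the other user receives it, it replaces the content of buffer $i$. If user $i$ receives it, buffer $i$ is emptied. Action $3$ sends the sum of the two buffers in a group structure on $\cX$ (the XOR for binary packets), where an empty buffer counts as zero. A user who receives the sum recovers its buffered update, if there is one, and its buffer is emptied.

Let $w_i$ be the age of the update in buffer $i$. Unlike \cite{CS}, we set $w_i=h_i$ when the buffer is empty. The state is
\begin{align*}
s=(h_1,w_1;h_2,w_2),\qquad 0\le w_i\le h_i.
\end{align*}
We write $s+t$ for the result of adding $t$ to every coordinate, and $\bt=(t,t;t,t)$. Inequalities between states are coordinatewise. The initial state is $\one$. The first three rows of Table~\ref{tab:actions} give the dynamics.

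\begin{table}[t]
\centering
\caption{The actions. If the packet is not heard, no change is made. In either case, all coordinates then increase by one. Here $a\wedge b=\min(a,b)$.}
\label{tab:actions}
\begin{tabular}{|c|c|l|}
\hline
Action & $(g_1,g_2)$ & Change if the packet is heard\\
\hline
$1$ & $(0,h_2)$ & $w_1\gets0$; \ $h_1\gets0$ if $Z_1=1$\\
$2$ & $(h_1,0)$ & $w_2\gets0$; \ $h_2\gets0$ if $Z_2=1$\\
$3$ & $(w_1,w_2)$ & $h_i\gets w_i$ if $Z_i=1$\\
\hline
$4$ & $(h_1,h_2)$ & $v\gets0$\\
$5$ & $(h_1\wedge v,h_2\wedge v)$ & $w_i\gets w_i\wedge v$ for both $i$;\\
 & & $h_i\gets h_i\wedge v$ if $Z_i=1$\\
\hline
$6$ & $(h_1,h_2)$ & $w_1,w_2\gets0$; \ $h_i\gets0$ if $Z_i=1$\\
\hline
\end{tabular}
\end{table}

\section{A Lower Bound}\label{sec:lower}

Actions $4$, $5$ and $6$ of Table~\ref{tab:actions} are used only in the converse. Actions $4$ and $5$ are modeled on premixing and its resolution \cite{KW,HS}. They use a fifth coordinate $v$, the age of the latest mixture, which starts at $1$. Action $6$ gives fresh updates to all receivers at once, but pays the cost of an idle slot. It need not be realizable.

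By a \emph{policy} we mean a map from erasure histories to actions. A policy \emph{dominates} a code if its offered ages are at most those of the code, for both users, in every slot and for every erasure history.

\begin{lemma}\label{lem:redlin}
Every deterministic scalar linear code is dominated by a policy with actions $1,\ldots,5$.
\end{lemma}
The proof is in Appendix~\ref{app:redlin}.

For general codes, we work with limits of normalized entropies. A \emph{polymatroid} is a monotone submodular set function $H$ with $H(\emptyset)=0$. Conditional entropy and mutual information are defined from $H$ as usual, and they obey the Shannon inequalities. For an erasure history $\sigma$ of length $k-1$, let $X_\sigma$ denote the packet of slot $k$. Let $Y_i(\sigma)$ be the set of earlier packets that user $i$ has received along $\sigma$.

\begin{definition}\label{def:ideal}
An \emph{ideal $n$-slot code} is a polymatroid $H$ on the symbols $W_i(j)$, $1\le j\le n$, and $X_\sigma$, $|\sigma|<n$, together with numbers $o_i(\sigma)\in\{0,\ldots,|\sigma|+1\}$, such that:
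\begin{enumerate}
\item every set of $m$ updates has entropy $m$, and $H(X_\sigma)\le1$;
\item $X_\sigma$ has zero entropy given the updates generated up to slot $|\sigma|+1$;
\item $H(W_i(o_i(\sigma))\mid Y_i(\sigma),X_\sigma)=0$ whenever $o_i(\sigma)>0$.
\end{enumerate}
Its offered ages at $\sigma$ are $|\sigma|+1-o_i(\sigma)$.
\end{definition}

\begin{lemma}\label{lem:redgen}
Every ideal $n$-slot code is dominated, over its $n$ slots, by a policy with actions $1,2,3,6$.
\end{lemma}
The proof is in Appendix~\ref{app:redgen}. It remains to show that the additional actions do not reduce the expected cost.

\section{Scalar Linear Codes}\label{sec:linear}

\subsection{Age Analysis}

Fix $\beta\in(0,1)$ and allow states with real coordinates. Let $V(s)$ be the minimum of $\E\sum_{k\ge1}\beta^{k-1}c(k)$ over policies with actions $1,2,3$, starting from $s$. The minimum is attained and grows at most linearly in $s$. Define
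\begin{align*}
\lambda_\beta=(1-\beta)V(\one),\qquad U(s)=\beta\big(V(s+1)-V(\one)\big).
\end{align*}
Thus $U(s)$ is the relative value of being in state $s$ just before the ages increase, and $U(\zero)=0$.

For a fixed policy and erasure history, each offered age is a constant, or a constant plus one coordinate of the initial state. Hence
\begin{align}\label{eq:affine}
U(s)=\min_\pi\Big\{C^\pi+\sum_{i=1}^2\big(G_i^\pi h_i+F_i^\pi w_i\big)\Big\},
\end{align}
where $0\le G_i^\pi,F_i^\pi\le\beta/(1-\beta)$ and $C^\pi\ge U(\zero)=0$. In particular, $U$ is nonnegative, nondecreasing and concave.

Take a policy that is optimal for $V(\one)$, so that $C^\pi=0$, and put $L_i=G_i^\pi+F_i^\pi$. Started from $\zero$, this policy costs $V(\one)-(L_1+L_2)/\beta$. That is at least $V(\zero)=\beta V(\one)$. Therefore
\begin{align}\label{eq:L}
U(s)\le L_1h_1+L_2h_2,\qquad L_1+L_2\le\lambda_\beta.
\end{align}

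Let $s_{A,z}$ be the state after action $A$ and outcome $z$, before the ages increase, and let $c(s,A)$ be the cost of the action. Define
\begin{align*}
R_A(s)&=c(s,A)+\sum_{z\ne(0,0)}\Pr(Z=z)\,U(s_{A,z}),\\
\rho(s)&=\min\{R_1(s),R_2(s),R_3(s)\}.
\end{align*}
For example,
\begin{align*}
R_1(s)={}&\alpha_2h_2+p_1U(0,0;h_2,w_2)\\
&+r_2U(h_1,0;h_2,w_2).
\end{align*}
By monotonicity, $R_1(s)\le R_3(s)$ if $w_2=h_2$, and $R_2(s)\le R_3(s)$ if $w_1=h_1$. So action $3$ is needed only when $w_i<h_i$ for both $i$. The Bellman equation reads
\begin{align}\label{eq:bellman}
V(s)=\beta V(\one)+\rho(s)+\epsilon_{12}U(s).
\end{align}
Iterating it gives, for any two states,
\begin{align}\label{eq:unroll}
U(s')-U(s)=\sum_{t\ge1}\omega_t\big(\rho(s'+t)-\rho(s+t)\big),
\end{align}
where $\omega_t=\beta^t\epsilon_{12}^{t-1}$. The sum $\omega=\sum_t\omega_t=\beta/(1-\beta\epsilon_{12})$ satisfies $q\omega<1$.

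The next lemma is the main estimate. It bounds the harm of making \emph{both} users older by the maximum of two single-user quantities, rather than by their sum.

\begin{definition}
Given $\eta_1,\eta_2\ge0$, the state $s'$ \emph{lags} $s$ if, for each $i$, we have $h_i'\le h_i+\eta_i$, and either $w_i'\le w_i$ or $w_i=h_i$.
\end{definition}

Let $\phi_1(h)=U(h,h;0,0)$ and $\phi_2(h)=U(0,0;h,h)$, and define
\begin{align*}
m_1(h)=\frac{\alpha_1h}{p_2}+\phi_1(h),\qquad m_2(h)=\frac{\alpha_2h}{p_1}+\phi_2(h).
\end{align*}

\begin{lemma}\label{lem:lag}
Let $m=\max\{m_1(\eta_1),m_2(\eta_2)\}$. If $s'$ lags $s$, then
\begin{align*}
U(s')-U(s)\le m,\qquad \rho(s')-\rho(s)\le qm.
\end{align*}
\end{lemma}
The proof is in Appendix~\ref{app:lag}.

\subsection{Premixing Does Not Help}

Let $\tilde V(s,v)$ be the minimum discounted cost with actions $1,2,3,5$. In this problem an existing mixture may be used, but no new one may be created. Put
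\begin{align*}
\tilde U(s,v)=\beta\big(\tilde V(s+1,v+1)-V(\one)\big).
\end{align*}
Define $\tilde R_A(s,v)$ from $\tilde U$ as $R_A$ was defined from $U$, and let $\tilde\rho=\min_{A\in\{1,2,3,5\}}\tilde R_A$. Then $\tilde V\le V$, $\tilde U\le U$ and $\tilde\rho\le\rho$. The Bellman equation is $\tilde V=\beta V(\one)+\tilde\rho+\epsilon_{12}\tilde U$. As in \eqref{eq:unroll},
\begin{align}\label{eq:unroll2}
\tilde U(s,0)=\sum_{t\ge1}\omega_t\big(\tilde\rho(s+t,t)-\rho(\bt)\big).
\end{align}

Say that $s^\circ$ \emph{covers} $(s,v)$ if $s^\circ\le s$ and at least one of $h_1^\circ$, $h_2^\circ$ and $\max(w_1^\circ,w_2^\circ)$ is at most $v$. In that case,
\begin{align}\label{eq:cover}
U(s^\circ)\le\tilde U(s,v).
\end{align}
To see this, let the covering system copy actions $1,2,3$. Let it replace action $5$ by action $2$ if $h_1^\circ\le v$, otherwise by action $1$ if $h_2^\circ\le v$, and otherwise by action $3$. By Table~\ref{tab:actions}, its offered ages are no larger, and covering persists under every outcome. In particular $\tilde U(\zero,0)=0$, that is, $\tilde V(\one,1)=V(\one)$.

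\begin{lemma}\label{lem:mix}
For every $(s,v)$, we have $\tilde\rho(s,v)\le\tilde R_4(s,v)$.
\end{lemma}
\begin{proof}
Put $P=\tilde U(s,0)$, so that $\tilde R_4(s,v)=\alpha_1h_1+\alpha_2h_2+qP$. Relabel the users so that $m:=m_2(h_2)\ge m_1(h_1)$. We compare the mixture with the two states
\begin{align*}
a=(h_1,w_1;h_2,0),\qquad b=(0,0;h_2,h_2).
\end{align*}

We first claim that, for every $t\ge1$,
\begin{align}\label{eq:min}
\min\{\rho(a+t),\rho(b+t)\}\le\tilde\rho(s+t,t).
\end{align}
Suppose that action $1$ attains the right side. Action $1$ at $a+t$ has the same cost. After a heard packet, its buffer ages are $0$ and $t$, so its outcome covers the corresponding outcome from $(s+t,t)$. By \eqref{eq:cover}, $R_1(a+t)\le\tilde\rho(s+t,t)$.

Suppose instead that action $2$, $3$ or $5$ attains the right side. Each of these offers user $1$ an age of at least $t$, and leaves both coordinates of user $1$ at least $t$. Each leaves the age of user $2$ at $h_2+t$ when $Z_2=0$. Action $2$ at $b+t$ offers the ages $(t,0)$. Its heard outcomes are $(t,t;0,0)$ if $Z_2=1$ and $(t,t;h_2+t,0)$ otherwise. These cover the corresponding outcomes from $(s+t,t)$. Hence $R_2(b+t)\le\tilde\rho(s+t,t)$, and \eqref{eq:min} holds.

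Next, both $a+t$ and $b+t$ lag $\bt$ with $\eta_i=h_i$. Lemma~\ref{lem:lag} gives
\begin{align}\label{eq:max}
\max\{\rho(a+t),\rho(b+t)\}\le\rho(\bt)+qm.
\end{align}
Add \eqref{eq:min} and \eqref{eq:max}, subtract $2\rho(\bt)$, and sum with weights $\omega_t$. By \eqref{eq:unroll} and \eqref{eq:unroll2}, we obtain $U(a)+U(b)\le P+m$. Since $U(b)=\phi_2(h_2)$, this says
\begin{align*}
U(a)\le P+\alpha_2h_2/p_1.
\end{align*}
Finally, $(h_1,w_1;0,0)$ covers $(s,0)$. Therefore
\begin{align*}
R_2(s)&=\alpha_1h_1+p_2U(h_1,w_1;0,0)+r_1U(a)\\
&\le\alpha_1h_1+qP+\frac{r_1}{p_1}\alpha_2h_2\le\tilde R_4(s,v).
\end{align*}
The lemma follows from $\tilde\rho(s,v)\le R_2(s)$.
\end{proof}

\subsection{The Optimal EWSAoI}

\begin{theorem}\label{thm:linear}
Consider any two-user memoryless BPEC with $\epsilon_1,\epsilon_2<1$, and any positive weights. The limit $\lambda^*=\lim_{\beta\to1}\lambda_\beta$ exists and equals $\sup_\beta\lambda_\beta$. Over every finite field, the minimum EWSAoI of scalar linear codes is
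\begin{align*}
J^*=\frac12\Big(\frac{\alpha_1}{1-\epsilon_1}+\frac{\alpha_2}{1-\epsilon_2}+\lambda^*\Big).
\end{align*}
It is attained by a three-action policy whose action is a fixed function of $(h_1,w_1;h_2,w_2)$.
\end{theorem}

\begin{proof}
\emph{Converse.} By Lemma~\ref{lem:mix} and the Bellman equation, each of the actions $1,\ldots,5$ satisfies
\begin{align*}
\tilde V(\text{state})\le\text{cost}+\beta\,\E[\tilde V(\text{next state})].
\end{align*}
After $n$ slots, all coordinates are at most $n+1$. So every five-action policy satisfies
\begin{align}\label{eq:window}
\E\sum_{k=1}^n\beta^{k-1}c(k)\ge\theta_n:=V(\one)-\beta^nV(\one+n),
\end{align}
and $\theta_n\to V(\one)$. By Lemma~\ref{lem:redlin}, every deterministic scalar linear code also satisfies \eqref{eq:window}.

Now take any scalar linear code $\pi$ and any $\ell\ge0$. Condition on $(Z^\ell,\Omega)$, and reveal all updates of slots $1,\ldots,\ell$ to both users. This can only lower the offered ages. After subtracting the revealed updates, what remains is a deterministic scalar linear code that starts in slot $\ell+1$. Hence
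\begin{align*}
\sum_{k=1}^n\beta^{k-1}\E[c(\ell+k)]\ge\theta_n.
\end{align*}
Averaging over $\ell$ gives $\lambda^\pi\ge(1-\beta)\theta_n$. Let $n\to\infty$. Since $\beta$ is arbitrary,
\begin{align}\label{eq:conv}
\lambda^\pi\ge\sup_\beta\lambda_\beta.
\end{align}
Applied to round robin, this also shows that $\lambda_\beta\le\bar\lambda$.

\emph{Achievability.} We use the standard vanishing-discount argument \cite{Sennott}. Let $\lambda'$ be any limit point of $\lambda_\beta$ as $\beta\to1$. By \eqref{eq:L}, $0\le U(s)\le\bar\lambda\max(h_1,h_2)$ for all $\beta$. So along a subsequence, $\lambda_\beta\to\lambda'$ and $U$ converges on all integer states to some $U^*\ge0$ with $U^*(\zero)=0$. For integer states $s\ge\one$, the limit of \eqref{eq:bellman} is
\begin{align*}
\lambda'+U^*(s-1)=\min_{A\in\{1,2,3\}}\big\{c(s,A)+\E[U^*(s_{A,Z})]\big\}.
\end{align*}
Choose a minimizing action in every state. Summing this equation along the resulting process gives $\sum_{k\le T}\E[c(k)]\le T\lambda'$. This policy is a scalar linear code, so \eqref{eq:conv} forces $\lambda'=\sup_\beta\lambda_\beta$. Thus the limit exists and the policy attains it. Lemma~\ref{lem:offered} completes the proof.
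\end{proof}

\begin{remark}
It is shown in \cite{CS} that buffers of size one suffice within the three-action class. By Theorem~\ref{thm:linear}, they remain sufficient against all scalar linear codes with unlimited memory.
\end{remark}

\section{General Codes}\label{sec:general}

\subsection{The Long-Packet Limit}

With $\bar\lambda$ as in \eqref{eq:rr}, consider the following two conditions.
\begin{itemize}
\item[(S)] $\epsilon_1=\epsilon_2$ and $\alpha_1=\alpha_2$, with $\epsilon_{12}$ arbitrary.
\item[(A)] $\alpha_1>r_2\bar\lambda$, $\alpha_2>r_1\bar\lambda$, and
\begin{align*}
(\alpha_1-r_2\bar\lambda)(\alpha_2-r_1\bar\lambda)\ge(q\bar\lambda/2)^2.
\end{align*}
\end{itemize}
Condition (A) needs no symmetry. For example, it holds whenever $\epsilon_1,\epsilon_2\le0.1$ and $0.2\le\alpha_1\le0.8$. In that range $\bar\lambda\le0.6$ and $r_i\le0.1$, so the left side is at least $0.14\cdot0.74>0.09$, while the right side is at most $0.09$.

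\begin{lemma}\label{lem:split}
Under (S) or (A), we have $\rho(s)\le R_6(s)$ for every state $s$ and every $\beta\in(0,1)$.
\end{lemma}
The proof is in Appendix~\ref{app:split}.

\begin{theorem}\label{thm:all}
Assume (S) or (A). Let $J_{\cX}$ be the infimum of the EWSAoI over all general codes with alphabet $\cX$. Then $J_{\cX}\le J^*$ for every $\cX$, and
\begin{align*}
\lim_{|\cX|\to\infty}J_{\cX}=J^*.
\end{align*}
\end{theorem}
The proof is in Appendix~\ref{app:all}. It combines Lemmas~\ref{lem:redgen} and~\ref{lem:split} with a compactness argument that removes the effect of lucky guesses and of delivery times that depend on the data.

\subsection{Symmetric BPECs}

\begin{corollary}\label{cor:sym}
Assume (S) with $\epsilon_1=\epsilon_2=\epsilon$, and let $\kappa=(\epsilon-\epsilon_{12})/(1-\epsilon_{12})$. Then $\kappa\le1/2$ and
\begin{align*}
\frac{3-\kappa^2}{4(1-\epsilon)}\le J^*\le\frac{3}{4(1-\epsilon)}.
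\end{align*}
The right side is the EWSAoI of uncoded round robin. Hence, in the limit of long packets, no code improves on round robin by more than the fraction $\kappa^2/3\le1/12$.
\end{corollary}
\begin{proof}
Write $p=p_i$ and $r=r_i$. Then $\kappa=r/q\le1/2$ and $p=q(1-\kappa)$. The upper bound follows from $\bar\lambda=1/(2p)$.

For the lower bound, consider the policy that defines $L_1,L_2$ in \eqref{eq:L}. Call an offer \emph{old} if its age involves a coordinate of the initial state. Then $2(L_1+L_2)$ is the expected number of old offers, where slot $k$ has weight $\beta^k$. Every slot up to and including the first heard slot has an old offer. These slots contribute at least $\omega$.

Suppose that the first heard slot uses action $3$, or uses an action $i\in\{1,2\}$ and is received only by the other user. Given the time of that slot, this has probability at least $r/q$. In that case, every slot up to and including the second heard slot also has an old offer. These further slots contribute at least $r\omega^2$. Hence $\lambda_\beta\ge(\omega+r\omega^2)/2$. As $\beta\to1$ we have $\omega\to1/q$, so
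\begin{align*}
\lambda^*\ge\frac{1+\kappa}{2q}=\frac{1-\kappa^2}{2p}.
\end{align*}
Now apply Theorems~\ref{thm:linear} and~\ref{thm:all}.
\end{proof}

\begin{remark}
Under (S), the lower bound of \cite{CS} equals $(2-\kappa+p)/(4p)$. For independent erasures with $\epsilon\to1$, it tends to $1/2$ of the age of round robin, whereas the optimum is at least $11/12$ of that age.
\end{remark}

\section{Discussion}\label{sec:disc}

Dynamic programming over the three actions of \cite{CS} yields the optimum over all scalar linear codes. Under (S) or (A), it yields the long-packet optimum over all codes. In these cases, the gap between the best three-action policy and the capacity-based bound is due entirely to the bound.

We have not proved Theorem~\ref{thm:all} for all channels and weights. Conditions (S) and (A) enter only through Lemma~\ref{lem:split}, so the theorem holds for any other parameters at which $\rho\le R_6$ for all $\beta$ near $1$. We conjecture that its conclusion always holds. We also do not have a closed form for $\lambda^*$.

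Lemmas~\ref{lem:redlin} and~\ref{lem:redgen} hold for every erasure sequence. The removal of the additional actions, however, uses both the linearity of the age penalty and the memorylessness of the channel. We make no optimality claim for other penalties, for channels with memory, or for more than two users.

\appendices

\section{Proof of Lemma~\ref{lem:redlin}}\label{app:redlin}

Identify each packet with its coefficient vector, and each update with a unit vector. Let $K_i$ be the span of the packets received by user $i$, and let $K=K_1+K_2$. The \emph{support} of $K$ is the set of updates that have a nonzero coefficient in some vector of $K$. We choose actions so that the state of the policy satisfies the following.
\begin{itemize}
\item[(a)] Every update for user $i$ that lies in $K_i$ has age at least $h_i$.
\item[(b)] Every update for user $i$ that lies in $K$ has age at least $w_i$.
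\item[(c)] Every update that is in the support of $K$ but does not lie in $K$ has age at least $v$.
\end{itemize}
These hold initially. They are unaffected by unheard packets and by the increase of all ages.

Let $X$ be the next packet of the code. Call an update \emph{released} if it lies in $K+\langle X\rangle$ but not in $K$. If receiving $X$ would let user $i$ newly decode an update $e$, then $K_i+\langle X\rangle=K_i+\langle e\rangle$. So $e\in K$ if $X\in K$, and $e$ is released otherwise. There are four cases.

\emph{Case 1: $X\in K$.} Choose action $3$. By (b), any update that its user $i$ could newly decode has age at least $w_i$. The space $K$ does not change.

\emph{Case 2: $X\notin K$ and no update is released.} Choose action $4$. Nobody can decode a new update, and no new update enters $K$. If $X$ is heard, then $v=0$ and (c) is trivial.

\emph{Case 3: some released update $e$ is outside the support of $K$.} Then $K+\langle X\rangle=K\oplus\langle e\rangle$, so $e$ is the only released update and the only addition to the support. Choose action $i$, where $e$ is intended for user $i$. The other user can decode no new update of its own. The set of updates in (c) does not change.

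\emph{Case 4: there are released updates, and all are in the support of $K$.} Choose action $5$. By (c), every released update has age at least $v$. Since $K+\langle X\rangle=K+\langle e\rangle$ for a released $e$, the support does not change.

In each case, Table~\ref{tab:actions} shows that the offered ages of the action are at most those of the code, and that (a)--(c) persist under every outcome. \qed

\section{Proof of Lemma~\ref{lem:redgen}}\label{app:redgen}

Fix a history. Write $X$ for the current packet, $Y_i$ for the packets received by user $i$, and $K=Y_1\cup Y_2$. Among the updates generated so far for user $i$, let $\cA_i$ be those of age less than $h_i$, and $\cN_i$ those of age less than $w_i$. Here $h_i,w_i$ refer to the state of the policy. Put $\cM_i=\cA_i\setminus\cN_i$. We maintain
\begin{align}
I(\cA_i;Y_i)&=0,\qquad i=1,2,\label{eq:I1}\\
I(\cN_1,\cN_2;K,\cM_1,\cM_2)&=0.\label{eq:I2}
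\end{align}
These hold in slot $1$ and are unaffected by unheard packets. The passage to the next slot adds the new update of user $i$ to $\cA_i$ and $\cN_i$. This preserves both conditions, since the new updates are independent of everything earlier.

The updates are independent, so \eqref{eq:I2} implies
\begin{align}\label{eq:I3}
I(\cN_1;K,\cM_1,\cA_2)=I(\cN_2;K,\cA_1,\cM_2)=0.
\end{align}
Define
\begin{align*}
d_i=I(\cN_i;X,K,\cM_i)=I(\cN_i;X\mid K,\cM_i)\le1.
\end{align*}

\emph{Case 1: $d_i=1$ for some $i$.} Say $i=1$, and choose action $1$. Since $H(X)\le1$, we have $H(X\mid K,\cA_1)=0$. We now argue as in the degraded-channel converse for the capacity region \cite{GT}. By \eqref{eq:I3},
\begin{align*}
H(X\mid Y_2,\cA_2)&\ge I(\cN_1;X\mid K,\cM_1,\cA_2)\\
&=I(\cN_1;X,K,\cM_1,\cA_2)\ge1.
\end{align*}
Hence $I(\cA_2;X\mid Y_2)=0$, and so $I(\cA_2;Y_2,X)=0$. Thus user $2$ is offered no update in $\cA_2$, and \eqref{eq:I1} persists for user $2$. For user $1$, either $\cA_1$ becomes empty or $\cA_1$ and $Y_1$ are unchanged. If $X$ is heard, then $\cN_1$ becomes empty, and \eqref{eq:I2} follows from
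\begin{align*}
I(\cN_2;X,K,\cA_1,\cM_2)=I(\cN_2;K,\cA_1,\cM_2)=0.
\end{align*}

\emph{Case 2: $d_1,d_2<1$, and some user $i$ is offered an update $W\in\cA_i$.} By \eqref{eq:I1}, $I(W;X\mid Y_i)=1$, so $H(X\mid Y_i,W)=0$. If $W\in\cN_i$, then $d_i\ge I(W;X,Y_i)=1$, which is excluded. So $W\in\cM_i$, and $X$ has zero entropy given $(K,\cM_i)$. Therefore
\begin{align*}
I(\cN_1,\cN_2;X,K,\cM_1,\cM_2)=0.
\end{align*}
In particular, neither user $j$ is offered an update in $\cN_j$. Choose action $3$. A user $j$ who receives $X$ has $\cA_j$ replaced by $\cN_j$ and $\cM_j$ emptied. The last display shows that \eqref{eq:I1} and \eqref{eq:I2} persist.

\emph{Case 3: otherwise.} The code offers each user $i$ an age of at least $h_i$. Choose action $6$. If $X$ is heard, then $\cN_1$ and $\cN_2$ become empty, and so does $\cA_i$ for each user $i$ who receives it. For a user who does not receive it, $\cA_i$ and $Y_i$ are unchanged. Both conditions persist. \qed

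\section{Proof of Lemma~\ref{lem:lag}}\label{app:lag}

\emph{Step 1: user $1$ is fresh in both states.} Let $s=(0,0;h,w)$ and $s'=(0,0;h',w')$, and write $\eta=\eta_2$. We show that
\begin{align}\label{eq:step1}
U(s')-U(s)\le\phi_2(\eta).
\end{align}
If $w=h$, then $U(s')\le\phi_2(h+\eta)\le\phi_2(h)+\phi_2(\eta)$, because $\phi_2$ is concave and $\phi_2(0)=0$.

Otherwise $w'\le w$. In \eqref{eq:affine}, let $\pi$ be optimal at $s$ and let $\pi^\circ$ be optimal at $(0,0;\eta,\eta)$. Put $G=G_2^\pi$ and $L=G_2^{\pi^\circ}+F_2^{\pi^\circ}$. Then
\begin{align*}
Gh\le U(s),\qquad L\eta\le C^{\pi^\circ}+L\eta=\phi_2(\eta).
\end{align*}
If $G\le L$, use $\pi$ at $s'$ to get
\begin{align*}
U(s')\le U(s)+G\eta\le U(s)+\phi_2(\eta).
\end{align*}
If $G>L$, use $\pi^\circ$ at $s'$ to get
\begin{align*}
U(s')\le C^{\pi^\circ}+L(h+\eta)\le\phi_2(\eta)+U(s).
\end{align*}
This proves \eqref{eq:step1}. The same argument applies with the users exchanged.

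\emph{Step 2: general states.} Let $D$ be the supremum of $U(s')-U(s)$ over all pairs in which $s'$ lags $s$. In such a pair, $h_i'\le h_i+\eta_i$ and $w_i'\le w_i+\eta_i$. So $D$ is finite by \eqref{eq:affine}.

Lagging is preserved when all ages increase. It is also preserved when both states use the same action $1$ or $2$ with the same outcome. Take an action that attains $\rho(s)$, and use it at $s'$. If it is action $1$, then \eqref{eq:step1} gives
\begin{align*}
\rho(s')-\rho(s)&\le\alpha_2\eta_2+p_1\phi_2(\eta_2)+r_2D\\
&=p_1m_2(\eta_2)+r_2D.
\end{align*}
If it is action $2$, the bound is $p_2m_1(\eta_1)+r_1D$.

If it is action $3$, we may assume that $w_i<h_i$ for both $i$. Then $w_i'\le w_i$ for both $i$. The cost at $s'$ is no larger and lagging is preserved, so the bound is $qD$.

In all cases, $\rho(s')-\rho(s)\le q\max(m,D)$. By \eqref{eq:unroll}, $D\le q\omega\max(m,D)$. Since $q\omega<1$ and $m\ge0$, we conclude that $D\le m$. Both claims follow. \qed

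\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

By Table~\ref{tab:actions},
\begin{align*}
R_6(s)={}&\alpha_1h_1+\alpha_2h_2\\
&+r_1U(0,0;h_2,0)+r_2U(h_1,0;0,0).
\end{align*}
Recall from \eqref{eq:L} and \eqref{eq:conv} that $L_1+L_2\le\bar\lambda$.

\emph{Condition (A).} By \eqref{eq:L},
\begin{align*}
R_1(s)&\le\alpha_2h_2+qL_2h_2+r_2\bar\lambda h_1,\\
R_2(s)&\le\alpha_1h_1+qL_1h_1+r_1\bar\lambda h_2.
\end{align*}
Suppose that both exceed $\alpha_1h_1+\alpha_2h_2$. Then
\begin{align*}
qL_2h_2&>(\alpha_1-r_2\bar\lambda)h_1\ge0,\\
qL_1h_1&>(\alpha_2-r_1\bar\lambda)h_2\ge0.
\end{align*}
Multiplying these and using $L_1L_2\le\bar\lambda^2/4$ contradicts (A). Hence $\rho(s)\le\alpha_1h_1+\alpha_2h_2\le R_6(s)$.

\emph{Condition (S).} Now $U$ is invariant under exchanging the users. Write $p=p_i$, $r=r_i$ and $\phi=\phi_i$, and note that $\bar\lambda=1/(2p)$. Averaging \eqref{eq:L} over the exchange gives
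\begin{align}\label{eq:Lsym}
U(s)\le\frac{h_1+h_2}{4p}.
\end{align}

We first show that a fresh buffer has no value when the other user is itself fresh:
\begin{align}\label{eq:token}
U(0,0;h,0)=\phi(h).
\end{align}
For $t\ge1$, let $a=(t,t;h+t,t)$ and $b=(t,t;h+t,h+t)$. By monotonicity and \eqref{eq:unroll}, it suffices to prove $\rho(b)\le\rho(a)$. Action $3$ is not needed at $a$, and $R_2(a)=R_2(b)$. So it suffices to prove $R_2(b)\le R_1(a)$. By monotonicity and symmetry,
\begin{align*}
R_1(a)&\ge\frac{h+t}2+p\phi(t)+rU(t,0;t,t),\\
R_2(b)&=\frac t2+p\phi(t)+rU(h+t,0;t,t).
\end{align*}
Let $\pi$ be optimal in \eqref{eq:affine} at $(t,0;t,t)$. By \eqref{eq:Lsym},
\begin{align*}
G_1^\pi t\le U(t,0;t,t)\le\frac t{2p}.
\end{align*}
Using $\pi$ at $(h+t,0;t,t)$ therefore gives
\begin{align*}
U(h+t,0;t,t)\le U(t,0;t,t)+\frac h{2p}.
\end{align*}
Since $r\le p$, we obtain $R_2(b)\le R_1(a)$, which proves \eqref{eq:token}.

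Now fix any state $s$. Put $S=h_1+h_2$ and $\Phi=\phi(h_1)+\phi(h_2)$. By \eqref{eq:token}, $2R_6(s)=S+2r\Phi$. By monotonicity and \eqref{eq:Lsym}, we have $\Phi\le S/(4p)$ and
\begin{align*}
R_1(s)+R_2(s)\le\frac S2+p\Phi+\frac{rS}{2p}.
\end{align*}
Consequently,
\begin{align*}
R_1(s)+R_2(s)-2R_6(s)&\le(p-2r)\Phi-\frac{(p-r)S}{2p}\\
&\le(p-r)\Big(\Phi-\frac S{2p}\Big)\le0.
\end{align*}
Hence $\rho(s)\le R_6(s)$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

The policy of Theorem~\ref{thm:linear} can be run on any alphabet, using addition modulo $|\cX|$. So $J_{\cX}\le J^*$.

For the converse, fix $\beta$ and $n$. By Lemma~\ref{lem:split} and \eqref{eq:bellman}, each of the actions $1,2,3,6$ satisfies
\begin{align*}
V(\text{state})\le\text{cost}+\beta\,\E[V(\text{next state})].
\end{align*}
Thus \eqref{eq:window} holds for all policies with these actions. By Lemma~\ref{lem:redgen}, it holds for every ideal $n$-slot code.

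Fix $\gamma>0$. We claim that, for all sufficiently large $|\cX|$, every deterministic general code satisfies
\begin{align}\label{eq:approx}
\E\sum_{k=1}^n\beta^{k-1}c(k)\ge\theta_n-\gamma.
\end{align}
For a history $\sigma$ of length $k-1<n$, let $o_i(\sigma)=k-g_i(k)$ be the generation time offered to user $i$. The \emph{pattern} $o=(o_i(\sigma))_{i,\sigma}$ is a function of the $2n$ updates. It takes values in a finite set that depends only on $n$. The discounted cost, averaged over the erasures only, is a nonnegative function $f(o)$.

Suppose that \eqref{eq:approx} fails for a sequence of codes with $|\cX|\to\infty$. Then $\theta_n>0$ and $\Pr(f(o)<\theta_n)\ge\gamma/\theta_n$. Along a subsequence, one fixed pattern $o^*$ with $f(o^*)<\theta_n$ has probability at least a constant $\delta>0$.

Condition on $o=o^*$, and divide all joint entropies of the updates and the packets $X_\sigma$ by $\log|\cX|$. Along a further subsequence, these converge to a polymatroid $H$. We check the three conditions of Definition~\ref{def:ideal}.

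\begin{enumerate}
\item Every update and every packet has entropy at most $1$. The conditioned updates are uniform on a set of size at least $\delta|\cX|^{2n}$, so together they have entropy $2n$ in the limit. By subadditivity, any $m$ of them have entropy $m$.
\item Each $X_\sigma$ is a function of the updates generated up to its slot.
\item Let $o_i^*(\sigma)=j>0$. Consider $\sigma$ together with those prefixes of $\sigma$ whose packets user $i$ receives along $\sigma$. Let $\sigma'$ be the shortest of them with $o_i^*(\sigma')=j$. By minimality, the estimate of $W_i(j)$ made on receiving $X_{\sigma'}$ is correct throughout the event $o=o^*$. This estimate is a function of $(Y_i(\sigma),X_\sigma)$.
\end{enumerate}

So $(H,o^*)$ is an ideal $n$-slot code of discounted cost less than $\theta_n$. This contradiction proves \eqref{eq:approx}.

Finally, take any general code $\pi$ on a sufficiently large alphabet, and any $\ell\ge0$. Condition on $\Omega$, on $Z^\ell$ and on the updates of slots $1,\ldots,\ell$. Count these updates as delivered, which can only lower the offered ages. The following $n$ slots form a deterministic general code, so \eqref{eq:approx} applies to them. Averaging over $\ell$ gives
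\begin{align*}
\lambda^\pi\ge(1-\beta)(\theta_n-\gamma).
\end{align*}
The required alphabet size does not depend on $\pi$. Letting $|\cX|\to\infty$, then $\gamma\to0$, $n\to\infty$ and $\beta\to1$, we obtain
\begin{align*}
\liminf_{|\cX|\to\infty}\ \inf_\pi\lambda^\pi\ge\lambda^*.
\end{align*}
Lemma~\ref{lem:offered} completes the proof. \qed

\begin{thebibliography}{11}

\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.

\bibitem{Najm} E.~Najm, E.~Telatar, and R.~Nasser, ``Optimal age over erasure channels,'' arXiv:1901.01573, 2019.

\bibitem{GT} L.~Georgiadis and L.~Tassiulas, ``Broadcast erasure channel with feedback: Capacity and algorithms,'' in \emph{Proc. Workshop on Network Coding, Theory, and Applications}, 2009.

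\bibitem{CS} X.~Chen and S.~Saeedi Bidokhti, ``Benefits of coding on age of information in broadcast networks,'' arXiv:1904.10077, 2019.

\bibitem{CLWS} X.~Chen, R.~Liu, S.~Wang, and S.~Saeedi Bidokhti, ``Timely broadcasting in erasure networks: Age-rate tradeoffs,'' arXiv:2102.08926, 2021.

\bibitem{FY} S.~Feng and J.~Yang, ``Adaptive coding for information freshness in a two-user broadcast erasure channel,'' arXiv:1905.00521, 2019.

\bibitem{FGZ} S.~Feng, C.~Gong, and W.~Zhang, ``Age of information in MIMO broadcast channels: A finite-state characterization,'' arXiv:2612.19837, 2026.

\bibitem{KW} W.-C. Kuo and C.-C. Wang, ``Robust and optimal opportunistic scheduling for downlink 2-flow network coding with varying channel quality and rate adaptation,'' arXiv:1410.1851, 2014.

\bibitem{HS} M.~Heindlmaier and S.~Saeedi Bidokhti, ``Capacity regions of two-receiver broadcast erasure channels with feedback and memory,'' arXiv:1612.01487, 2016.

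\bibitem{Sennott} L.~I. Sennott, ``Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs,'' \emph{Operations Research}, vol.~37, no.~4, 1989.

\end{thebibliography}
\end{document}
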